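\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}

\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bw}{\breve w}
\newcommand{\tw}{\widetilde w}
\newcommand{\bv}{\breve v}
\newcommand{\tv}{\widetilde v}
\newcommand{\tO}{\widetilde O}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}

\title{Limits of the faster prediction-correction framework: Convergence of the iterates and the KKT measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The faster prediction-correction framework of Zhang, Xia and Li [arXiv:2304.02465] has an $O(1/k)$ primal-dual gap at the last iterate. Its authors left open the convergence of the iterates and of the KKT measure. We show that both can fail on finite-dimensional Lipschitz min-max problems, for every nondegenerate choice of the framework's matrices and every coupling matrix of rank at least $1000$. We then consider all regular averaging weights $\tau_k\sim c/k$, $c\ge1$. The iterates converge on every such problem if and only if $c>1$. However, no value of $c$ controls the KKT measure: it can stay bounded away from zero, and neither the $O(1/k)$ gap nor the $O(1/k^2)$ pointwise rate improves to a little-$o$ rate. When $c>1$, one additional term in the correction step removes all these failures. We also prove primal convergence of the two faster ADMM-type algorithms with their original weights.
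\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{LIMITS OF THE FASTER PREDICTION-CORRECTION FRAMEWORK}

\section{Introduction}
Zhang, Xia and Li \cite{ZXL} accelerated the prediction-correction framework of He and Yuan \cite{HY12,HY22} by evaluating subgradients at a running average of the predictors. After $k$ iterations, the primal-dual gap of the last iterate is $O(1/k)$ (the non-ergodic rate), and the squared distance between consecutive iterates is $O(1/k^2)$ (the pointwise rate). They named convergence of the iterates and of the KKT measure as future work. We answer these two questions. The framework applies to the following problems, in which all functions are closed, proper and convex on Euclidean spaces.

\begin{example}
The separable problem
\begin{equation}\label{P1}\tag{P1}
\min_x\Big\{\sum_{i=1}^m f_i(x_i):\ Ax:=\sum_{i=1}^mA_ix_i=b\Big\}.
\end{equation}
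Here $w=(x,\lambda)$, $\theta(w)=\sum_if_i(x_i)$ and $F(w)=(-A^T\lambda,\ Ax-b)$.
\end{example}

\begin{example}
The bilinearly coupled saddle point problem
\begin{equation}\label{P2}\tag{P2}
\min_x\max_y\ \{f(x)-y^TAx-g(y)\}.
\end{equation}
Here $w=(x,y)$, $\theta(w)=f(x)+g(y)$ and $F(w)=Sw$ with $S=\left(\begin{smallmatrix}0&-A^T\\A&0\end{smallmatrix}\right)$.
\end{example}

In both cases the solutions are the zeros of $T=\partial\theta+F$. As in \cite{ZXL}, we consider problems whose solution set is nonempty and bounded. The primal-dual gap and the KKT measure are
\[
\Gamma(w',w)=\theta(w')-\theta(w)+(w'-w)^TF(w),\qquad \cR(w)=\operatorname{dist}(0,T(w)).
\]
A point $z$ is a solution exactly when $\Gamma(z,\cdot)\le0$, and then $\Gamma(\cdot,z)\ge0$.

Without acceleration, the KKT measure is $O(1/\sqrt k)$ by the pointwise estimate of He and Yuan \cite{HY15,HY22}. Halpern-type acceleration of ADMM gives a KKT residual of order $1/k$ \cite{SYZZ}. The framework of \cite{ZXL} belongs to a different, Nesterov-type family, with the methods of Li and Lin \cite{LL}, Tran-Dinh and Zhu \cite{TZ}, Valkonen \cite{V}, and Sabach and Teboulle \cite{ST}. These methods use averaging weights $\tau_k$ for which $1/\tau_k$ increases by $1-\delta$ per iteration, where $\delta\in[0,1)$. We call $\delta$ the damping. The choice in \cite{ZXL} is $\delta=0$, and positive values appear in \cite{LL,TZ,V}.

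The theory of Nesterov's method suggests positive answers. For $F=0$, the formal continuous limit of the framework is the equation of Su, Boyd and Cand\`es \cite{SBC} with coefficient $(3-\delta)/(1-\delta)$. For Nesterov's method with coefficient larger than $3$, the iterates converge \cite{CD} and the rates improve to little-$o$ \cite{AP}. Jang and Ryu \cite{JR} and Bo\c t, Fadili and Nguyen \cite{BFN} proved convergence at the critical value $3$. Convergence results have since been obtained for other accelerated primal-dual methods \cite{CSR,HF,HHXF}. The closest is that of He and Fang \cite{HF} for bilinear saddle point problems. It includes the critical regime, little-$o$ rates in the noncritical regime, and stationarity estimates under smoothness.

We show that these expectations are wrong for the faster framework on nonsmooth problems of the form \eqref{P2}. Table \ref{tab} gives a summary.

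\begin{table}
\caption{Guarantees at the last iterate for \eqref{P2}}\label{tab}
\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}\hline
&Gap&Pointwise&KKT measure&Iterates\\\hline
\cite{ZXL}, $\delta=0$&$O(1/k)$&$O(1/k^2)$&open&open\\\hline
This paper, $\delta=0$&$O(1/k)$, sharp&$O(1/k^2)$, sharp&may stay $\ge c>0$&may diverge\\\hline
This paper, $\delta>0$&$O(1/k)$, sharp&$O(1/k^2)$, sharp&may stay $\ge c>0$&converge\\\hline
$\delta>0$ with friction&$o(1/k)$&$o(1/k^2)$&tends to $0$&converge\\\hline
\end{tabular}\\[2pt]
``Sharp'' means that little-$o$ fails on one fixed finite-dimensional problem.
\end{center}
\end{table}

\noindent{\bf Contributions.}
\begin{itemize}
\item[1.] No damping controls the KKT measure (Theorem \ref{T4}). Fix any matrix $A$ of rank at least $1000$, any matrices $L,Q,M$ of the framework with $L$ nonsingular, and any regular weights. We construct Lipschitz functions $f,g$ for which the KKT measure has a positive lower limit and both rates of \cite{ZXL} are attained.
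\item[2.] Positive limiting damping is necessary and sufficient for convergence (Theorems \ref{T1} and \ref{T5}). If the damping is zero, or tends to zero, the primal and the dual iterates can both diverge.
\item[3.] Positive damping together with a friction term in the correction step gives convergence, a vanishing KKT measure and little-$o$ rates (Theorem \ref{T3}).
\item[4.] For the two ADMM-type algorithms of \cite{ZXL}, primal convergence holds even without damping (Theorem \ref{T2} and Corollary \ref{C1}).
\end{itemize}

The main work is the construction in Section \ref{S4}. It prescribes the iterates first and then interpolates convex functions through them. This general strategy is familiar from performance estimation \cite{THG} and from the counterexamples of Bolte and Pauwels \cite{BP}. Ryu \cite{R} has also constructed a critically damped Nesterov flow of infinite length. Our mechanism is different: it uses the skew coupling, and it works for every damping.

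\section{Zhang, Xia and Li's framework}\label{S2}
We state the framework with general weights $\tau_k=1/t_k$, where
\begin{equation}\label{W}\tag{W}
t_{-1}\ge1,\qquad t_k=t_{k-1}+1-\delta_k,\qquad \delta_k\in[0,1],\qquad \delta_k\to\delta\in[0,1).
\end{equation}
Thus $k\tau_k\to1/(1-\delta)$. The weights of \cite{ZXL} have $\delta_k\equiv0$. We write $\bv^k=L\bw^k$, $\tv^k=L\tw^k$, and $\Delta z_k=z_k-z_{k-1}$ for any sequence.

\begin{framed}
\noindent{\bf[Prediction step.]} From $v^k$ and $\bw^{k-1}$, compute $\bw^k$ satisfying
\begin{equation}\label{PS}\tag{FPS}
0\in\partial\theta(\bw^k)+F(\tw^k)+L^TQ(\tv^k-v^k),
\end{equation}
where
\begin{equation}\label{til}
\tw^k=t_k\bw^k-(t_k-1)\bw^{k-1}=\Delta(t_k\bw^k)+\delta_k\bw^{k-1}.
\end{equation}
{\bf[Correction step.]} Set
\begin{equation}\label{CS}\tag{FCS}
v^{k+1}=v^k-M(v^k-\tv^k).
\end{equation}
{\bf[Convergence condition.]} $M$ is nonsingular, $H=QM^{-1}$ is symmetric, and
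\begin{equation}\label{CC}\tag{CC}
H\succ0,\qquad G:=Q^T+Q-M^THM\succ0.
\end{equation}
\end{framed}

We assume \eqref{W} and \eqref{CC} throughout, and that the prediction steps are solvable. If $L$ is nonsingular, each prediction step is strongly monotone and has exactly one solution.

By \eqref{til}, $\bw^k=(1-\tau_k)\bw^{k-1}+\tau_k\tw^k$. We will use the following standard fact about averaging. If $s_k\in(0,1]$, $\sum s_k=\infty$, $c_k\to c$ and $\sum|e_k|<\infty$, then
\begin{equation}\label{avg}
\phi_k=(1-s_k)\phi_{k-1}+s_kc_k+e_k\ \text{ for all large }k\quad\Longrightarrow\quad\phi_k\to c.
\end{equation}

\section{Convergence of the iterates}\label{S3}
In this section we allow a friction parameter $\gamma\ge0$:
\begin{framed}
\noindent{\bf[Correction step with friction.]}
\begin{equation}\label{CSg}
v^{k+1}=v^k-M(v^k-\tv^k)-\gamma(\bv^k-\bv^{k-1}).
\end{equation}
\end{framed}
\noindent The framework of Section \ref{S2} is the case $\gamma=0$. Taking $\gamma>0$ plays the role of the strict inequality between damping and extrapolation parameters in inertial primal-dual methods; see, for example, \cite{He}. For $w\in\operatorname{dom}\theta$, define
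\[
E_k(w)=t_k\Gamma(\bw^k,w)+\tfrac12\|v^{k+1}-Lw\|_H^2+\tfrac\gamma2\|\bv^k-Lw\|_H^2.
\]
The first lemma extends the basic estimate of \cite{ZXL}.

\begin{lemma}\label{L1}
For all sufficiently large $k$ and all $w\in\operatorname{dom}\theta$,
\begin{equation}\label{en}
E_k(w)\le E_{k-1}(w)-\delta_k\Gamma(\bw^{k-1},w)-\tfrac14\|v^k-\tv^k\|_G^2-\tfrac\gamma2t_k\|\Delta\bv^k\|_H^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $v=Lw$, $\hat v=v^k-M(v^k-\tv^k)$ and $s=\Delta\bv^k$. Apply the subgradient inequality supplied by \eqref{PS} at $w$ and at $\bw^{k-1}$, with weights $1$ and $t_k-1$. Since the linear part of $F$ is skew, we get
\begin{align*}
t_k\Gamma(\bw^k,w)-(t_k-1)\Gamma(\bw^{k-1},w)&\le(\tv^k-v)^TH(v^k-\hat v)\\
&=\tfrac12\big(\|v^k-v\|_H^2-\|\hat v-v\|_H^2-\|v^k-\tv^k\|_G^2\big).
\end{align*}
Next, $v^{k+1}=\hat v-\gamma s$ and $\hat v-v=(I-M)(v^k-\tv^k)+(t_k-1)s+(\bv^k-v)$. Hence
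\begin{align*}
\tfrac12\|v^{k+1}-v\|_H^2={}&\tfrac12\|\hat v-v\|_H^2-\tfrac\gamma2\big(\|\bv^k-v\|_H^2-\|\bv^{k-1}-v\|_H^2\big)\\
&-\gamma\big(t_k-\tfrac{1+\gamma}2\big)\|s\|_H^2-\gamma s^TH(I-M)(v^k-\tv^k).
\end{align*}
Add the two relations and use $t_k-1=t_{k-1}-\delta_k$. Young's inequality absorbs the last term once $t_k$ is large.
\end{proof}

\begin{lemma}\label{L2}
For every solution $z$, $E_k(z)$ converges and $\sum_{k\ge1}\delta_k\Gamma(\bw^{k-1},z)<\infty$. Moreover, $v^k-\tv^k\to0$, $v^{k+1}-\tv^k\to0$, and $\Gamma(\bw^k,w)\le C_w\tau_k$ for each $w\in\operatorname{dom}\theta$. The sequence $\{\bw^k\}$ is bounded and its cluster points are solutions.
\end{lemma}
\begin{proof}
Taking $w=z$ in \eqref{en} gives the statements about $z$ and the two limits. It also shows that $v^k$ and $\gamma\bv^k$ are bounded. For general $w$, \eqref{en} then gives
\[
E_k(w)\le(1-\delta_k\tau_{k-1})E_{k-1}(w)+\delta_k\tau_{k-1}C_w'.
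\]
So $E_k(w)$ is bounded above, which gives the gap estimate. Cluster points are solutions by lower semicontinuity.

Suppose that $\|\bw^k\|\to\infty$ along a subsequence, and let $R>0$. By convexity of $\Gamma(\cdot,w)$, any cluster point $z'$ of $z+R(\bw^k-z)/\|\bw^k-z\|$ along that subsequence satisfies $\Gamma(z',\cdot)\le0$. This contradicts boundedness of the solution set.
\end{proof}

The next proof subtracts the energies of two solutions, as in \cite{BFN,JR}.

\begin{theorem}[convergence under positive damping]\label{T1}
If $\delta>0$, then $L\bw^k\to Lw^*$ for a solution $w^*$.
\end{theorem}
\begin{proof}
For solutions $z,z'$, put $\phi_k=(\bv^k)^THL(z-z')$ and $e_k=\Gamma(\bw^k,z)-\Gamma(\bw^k,z')$. Since $E_k(z)-E_k(z')$ converges and $v^{k+1}-\tv^k\to0$, there is a convergent sequence $c_k$ with
\[
(t_k+\gamma)\phi_k-(t_k-1)\phi_{k-1}=c_k+t_ke_k.
\]
By \eqref{avg} with $s_k=(1+\gamma)/(t_k+\gamma)$,
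\begin{equation}\label{two}
\textstyle\sum_k|e_k|<\infty\quad\Longrightarrow\quad\phi_k\text{ converges}.
\end{equation}
If $\delta>0$, the sum is finite by Lemma \ref{L2}. Taking for $z,z'$ two cluster points of $\{\bw^k\}$ gives $\|L(z-z')\|_H^2=0$.
\end{proof}

\begin{theorem}[primal convergence for \eqref{P1}]\label{T2}
Suppose that, for each $i$, the $(x_i,\lambda)$ block of $L^THL$ is a scalar multiple of $A_i^T$. Then $L(\breve x^k,0)$ converges for all weights satisfying \eqref{W}.
\end{theorem}
\begin{proof}
Let $(x,\lambda)$ and $(x',\lambda')$ be cluster points, and put $d=x-x'$. The solution set is a product, so $z=(x,\lambda)$ and $z'=(x',\lambda)$ are solutions. For these points $e_k=0$, and \eqref{two} yields
\[
(d,\lambda-\lambda')^TL^THL(d,0)=0.
\]
Both $A_i^T\lambda$ and $A_i^T\lambda'$ belong to $\partial f_i(x_i)\cap\partial f_i(x_i')$, so $(\lambda-\lambda')^TA_id_i=0$. The terms containing $\lambda-\lambda'$ therefore vanish, and $L(d,0)=0$.
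\end{proof}

\begin{theorem}[the effect of friction]\label{T3}
If $\delta>0$ and $\gamma>0$, then $\Gamma(\bw^k,z)=o(1/k)$ for every solution $z$, and $\|\Delta\bv^k\|^2=o(1/k^2)$. If also $F$ is constant on $\ker L$, then $\cR(\bw^k)\to0$.
\end{theorem}
\begin{proof}
Take $w^*$ from Theorem \ref{T1}. By \eqref{en},
\[
\textstyle\sum_k\tau_k\big(t_k\Gamma(\bw^k,w^*)+\|t_k\Delta\bv^k\|_H^2\big)<\infty,
\]
so the bracket tends to zero along a subsequence. Since $\tv^k=\bv^{k-1}+t_k\Delta\bv^k$, the limit of $E_k(w^*)$ is zero. Thus $v^k$ and $\tv^k$ tend to $Lw^*$, and $t_k\Delta\bv^k\to0$.

For any solution $z$, it follows that $t_k\Gamma(\bw^k,z)$ converges. Its limit is zero because $\sum\Gamma(\bw^k,z)<\infty$. Finally, $F(\bw^k)-F(\tw^k)+L^TQ(v^k-\tv^k)$ belongs to $T(\bw^k)$, and it tends to zero under the last assumption.
\end{proof}

\section{Lower bounds for min-max problems}\label{S4}
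We now take $\gamma=0$ and consider \eqref{P2} under the following assumptions.
\begin{framed}
\noindent{\bf[Setting.]} $A$ has rank at least $1000$, $L$ is nonsingular, and the weights are \emph{regular}:
\begin{equation}\label{R}\tag{R}
\Delta^p\delta_k=O(k^{-p}),\qquad p=1,2,3,4.
\end{equation}
\end{framed}
\noindent Constant $\delta_k$ and $\delta_k=1/\log\log(k+16)$ are examples. Replacing $Q,M$ by $L^TQL$ and $L^{-1}ML$, we may assume $L=I$. Since $G=H-(I-M)^TH(I-M)$, we have $\|I-M\|_H<1$.

The idea is as follows. A line in $x$-space and a line in $y$-space that are weakly coupled by $A$ support a rotation of $\tw^k$ at a small frequency $\omega$. This rotation carries no gap, so the damping term in \eqref{en} does not affect it. It loses only $O(\omega^2)$ energy per step. We pass the energy to slower and slower rotations, with $\omega\approx k^{-4/7}$, so that the losses are summable. The difficulty is to realize these transfers by two fixed convex functions.

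We write $z_k=\tO(k^{-p})$ if $z_k=O(k^{-p'})$ for every $p'<p$. Constants $c,C>0$ are independent of all iteration and mode indices.

\subsection{Prescribing the iterates}
Let $\{\bw^k\}_{k\ge-1}$ be any sequence. Define $\tw^k$ by \eqref{til}, with $\tw^{-1}=\bw^{-1}$, and define $v^k$ by \eqref{CS}. Put $J=M^{-1}-I$ and
\[
\rho^k=v^{k+1}-v^k-\Delta\tw^k,\qquad\hat\rho^k=\rho^k+J\Delta^2\tw^k.
\]
Subtracting consecutive correction steps gives, for $k\ge1$ and $k\ge2$ respectively,
\begin{equation}\label{rho}
\rho^k=(I-M)(\rho^{k-1}-\Delta^2\tw^k),\qquad
\hat\rho^k=(I-M)(\hat\rho^{k-1}+J\Delta^3\tw^k).
\end{equation}
These recursions, and their differences, pass polynomial decay from input to output. We choose $v^0$ so that $\rho^0=-J\Delta^2\tw^1$, which gives $\Delta\rho^1=0$. The prediction step now says exactly that
\begin{equation}\label{xi}
\xi^k:=-S\tw^k-H\Delta\tw^k-H\rho^k\in\partial\theta(\bw^k).
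\end{equation}
All these sequences depend linearly on $\{\bw^k\}$.

A \emph{kernel} is a function $K(j,k)$ of integers $j,k\ge0$. Associate with it $\Theta_0=0$ and
\begin{align*}
\Delta\Theta_k&=\tfrac12\textstyle\sum_{j\in\{k-1,k\}}[K(j,k)-K(j,k-1)],\\
\cB K(j,k)&=\Theta_k-\Theta_j-K(j,k)+K(j,j),\\
\cD K(p,q)&=K(p,q)-K(p-1,q)-K(p,q-1)+K(p-1,q-1).
\end{align*}
Telescoping shows that
\begin{equation}\label{BD}
\cB K(j,k)=\sideset{}{'}\sum_{j<p\le q\le k}\cD K(p,q)\quad(j<k),\qquad
\cB K(j,k)=\sideset{}{'}\sum_{k<q\le p\le j}\cD K(p,q)\quad(k<j),
\end{equation}
where terms with $p=q$ have weight $\frac12$. Let $\Pi_1,\Pi_2$ be the projections on the $x$- and $y$-components, which we call the two \emph{sides}. The kernel of side $\sigma$ is $K_\sigma(j,k)=(\xi^j)^T\Pi_\sigma\bw^k$.

\begin{lemma}\label{L3}
Suppose that $\bw^k,\tw^k,\xi^k$ are bounded and that $\inf_{j\ne k}\cB K_\sigma(j,k)>0$ for every $k$ and $\sigma$. Then the framework generates $\{\bw^k\}$ for some Lipschitz, coercive, convex functions $f,g$. The solution set is nonempty and bounded, and $T(\bw^k)=\{\xi^k+S\bw^k\}$.
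\end{lemma}
\begin{proof}
On the first side put $l_j(x)=\Theta_j+(\xi_x^j)^T(x-\breve x^j)$. Then $l_k(\breve x^k)-l_j(\breve x^k)=\cB K_1(j,k)$. Choose $R$ larger than $\sup_k(\|\bw^k\|+\|\tw^k\|+\|\xi^k\|)$ and define
\begin{equation}\label{f}
f(x)=\sup_jl_j(x)+R\max\{0,\|x\|-R\}.
\end{equation}
The supremum is finite at $\breve x^0$ and the slopes are bounded, so $f$ is Lipschitz. It is coercive and equals $l_k$ near $\breve x^k$. Define $g$ in the same way. Then $\partial\theta(\bw^k)=\{\xi^k\}$, which gives \eqref{xi}. Coercivity of $f$ and $g$ implies that a saddle point exists \cite[Theorem 37.6]{Ro}. Every saddle point $z$ satisfies $\theta(z)-\theta(0)=\Gamma(z,0)\le0$, so the solution set is bounded.
\end{proof}

From now on $\nu=1+\min\{j,k\}$. We call $K$ \emph{negligible} if
\begin{equation}\label{neg}
\begin{gathered}
K(j,k)=\tO(\nu^{-8/7}),\qquad\textstyle\sum_{i\ge k}|\Delta\Theta_i|=\tO(k^{-8/7}),\\
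\cD K(j,k)=\tO(k^{-17/7})\quad\text{for }k/2\le j\le2k.
\end{gathered}
\end{equation}
In that case $\cB K(j,k)=\tO(\nu^{-8/7})$. A product $K(j,k)=P_j^TZ_k$ is negligible if, for some $s_1,s_2\ge0$ with $s_1+s_2\ge8/7$,
\begin{equation}\label{prod}
P_k=\tO(k^{-s_1}),\quad\Delta P_k=\tO(k^{-s_1-2/7}),\quad Z_k=\tO(k^{-s_2}),\quad\Delta Z_k=\tO(k^{-s_2-1}).
\end{equation}

\subsection{Coordinates and a monotone sequence}
Let $W_1=\operatorname{range}(A^T)\times\{0\}$ and $W_2=\{0\}\times\operatorname{range}(A)$. The matrix $S$ is injective on $W_1+W_2$.

\begin{lemma}\label{L4}
There are $122$ single vectors and $62$ pairs $(d,d')$ in $W_1\cup W_2$, with prescribed sides and with $d,d'$ on opposite sides, such that:
\begin{itemize}
\item[\rm(1)] Single vectors have unit $H$-norm. Pairs satisfy $d^TSd'=1$ and $\|d'\|_H=1$.
\item[\rm(2)] Two distinct vectors that do not form a pair are orthogonal for both $S$ and $H$.
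\item[\rm(3)] Two of the single vectors, $e_1\in W_1$ and $e_2\in W_2$, satisfy $e_\sigma^THJd=0$ for each of the other $244$ vectors $d$.
\end{itemize}
These $246$ vectors are linearly independent.
\end{lemma}
\begin{proof}
Choose $e_1,e_2$ first, and then the remaining vectors and pairs in turn. Each new vector must satisfy at most $2\cdot245+2<500$ homogeneous linear equations. The form $d^TSd'$ on $W_1\times W_2$ has rank at least $1000$, so it is nonzero on the two admissible subspaces. Scaling gives (1). Independence follows from $H$-orthogonality and the fact that partners lie on different sides.
\end{proof}

Let $\lambda_i\ge i^{-2}$ be a summable sequence, specified below. For a large integer $i_0$, set
\[
\widetilde h_k=\sum_{i\ge i_0}\lambda_i\frac{2^i}{2^i+k},\qquad h_{-1}=\widetilde h_{-1},\qquad h_k=(1-\tau_k)h_{k-1}+\tau_k\widetilde h_k.
\]
Our first sequence is $\bw_0^k=h_k(e_1+e_2)$. It tends to zero. Denote its kernel on a fixed side $\sigma$ by $K^0$.

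\begin{lemma}\label{L5}
If $i_0$ is large, then for all $p,q\ge1$ and $j\ne k$,
\begin{equation}\label{clock}
\cD K^0(p,q)\ge\frac{c}{p^2q\log^2(p+1)\log^2(q+1)},\qquad
\cB K^0(j,k)\ge\frac{c\min\{|j-k|,\nu\}^2}{\nu^3\log^4(\nu+1)}.
\end{equation}
Also $\cD K^0(p,q)\ge c\lambda_i^22^{-3i}$ whenever $i\ge i_0$ and $p,q\in[2^i,2^{i+2}]$.
\end{lemma}
\begin{proof}
We have $K^0(j,k)=P_jh_k$ with $P_j=-\Delta\widetilde h_j-e_\sigma^TH\rho_0^j$. Term by term, $\widetilde h$ is decreasing and convex, and $|\Delta^3\widetilde h_p|\le\epsilon\Delta^2\widetilde h_p$ with $\epsilon=3/(2^{i_0}-3)$. In particular $\Delta^2\widetilde h_{p-1}\le(1+\epsilon)\Delta^2\widetilde h_p$. Choose $i_0$ so that
\[
\|I-M\|_H\big(\tfrac12(1+\epsilon)+\sqrt2\,\epsilon\big)\le\tfrac12.
\]
Starting from $\Delta\rho_0^1=0$, induction in \eqref{rho} gives $\|\Delta\rho_0^p\|_H\le\frac12\Delta^2\widetilde h_p$. Hence
\begin{equation}\label{dP}
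-\Delta P_p\ge c\,\Delta^2\widetilde h_p\qquad(p\ge1).
\end{equation}

Next, $h_q\ge\widetilde h_q$ and $-\Delta h_q=\tau_q(h_{q-1}-\widetilde h_q)>0$. For large $q$, the weight of $h_{\lfloor q/2\rfloor}$ in the average $h_{q-1}$ is bounded below, because $\tau_i=O(1/i)$. Convexity of $\widetilde h$ gives
\[
-\Delta h_q\ge c\tau_q(\widetilde h_{\lfloor q/2\rfloor}-\widetilde h_q)\ge c'|\Delta\widetilde h_q|.
\]
After decreasing the constant, $\cD K^0(p,q)\ge c\,\Delta^2\widetilde h_p|\Delta\widetilde h_q|$ for all $p,q\ge1$. On $[2^i,2^{i+2}]$ we have $|\Delta\widetilde h|\ge c\lambda_i2^{-i}$ and $\Delta^2\widetilde h\ge c\lambda_i2^{-2i}$. This proves both bounds on $\cD K^0$, and \eqref{BD} gives the bound on $\cB K^0$.
\end{proof}

We call a kernel $K$ \emph{absorbed} if $\cB K\ge-C\cB K^0$ for some $C$. By \eqref{BD}, the bound $|\cD K|\le C\cD K^0$ is sufficient.

\subsection{Slow rotations}
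Let $N_n=2^{n^2}$ for $n\ge2$. We use windows $I_n=[N_n,N_n+\ell_n]$, $n\in\cN$, of one of two kinds.
\begin{itemize}
\item \emph{Short windows.} Take $\cN=\{2,3,\dots\}$, $\ell_n=N_n^{6/7}$ and $\lambda_i=i^{-2}$.
\item \emph{Long windows}, available when $\delta=0$. Put $\bar\delta_n=\sup_{k\ge N_n}\delta_k$. Take $\ell_n=N_n$ and $\cN=\{n_1<n_2<\cdots\}$ with $n_{i+1}\ge2n_i$ and $\bar\delta_{n_{i+1}}\le1/N_{n_i}$. Let $\lambda_i=i^{-2}+\bar\delta_n^{1/2}$ if $i=n^2$ with $n\in\cN$, and $\lambda_i=i^{-2}$ otherwise.
\end{itemize}
In both cases
\begin{equation}\label{win}
\textstyle\sum_{n\in\cN}\sum_{k\in I_n}(\delta_k+\delta_{k+1})\tau_k<\infty.
\end{equation}

Fix a smooth $\phi:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. Fix a smooth $\psi:\mathbb R\to[0,\frac12]$ that is supported in $[0,1]$ and equals $\frac12$ on $[\frac13,\frac23]$. Put
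\[
\chi_n(k)=\sin\phi(k/N_n)\cos\phi(k/N_{n+1}),\qquad\psi_n(k)=\psi\big((k-N_n)/\ell_n\big),
\]
with $\psi_n=0$ for $n\notin\cN$, and let $\Psi=\sum_n\psi_n$.

A \emph{mode} is an index $\mu=(n,l)$ with $n\ge2$ and $0\le l\le9$. Its frequency is $\omega_\mu=2^{l/8}N_n^{-4/7}$. Its other parameters are $\kappa_\mu=(1-\eta_\mu)\omega_\mu$ and
\[
(\eta_\mu,\chi_\mu)=\begin{cases}(8^{-n},\ \chi_n/3),&0\le l\le7,\\(0,\ \chi_n\sqrt{1-\Psi^2}/3),&l=8,\\(1,\ \psi_n/3),&l=9.\end{cases}
\]
Then $\sum_\mu\chi_\mu(k)^2=1$ for $k\ge2N_2$. Mode $\mu$ is supported in $[N_n,2N_{n+1}]$, where $\omega_\mu=k^{-4/7+o(1)}$ and $8^{-n}=k^{-o(1)}$. Boundedly many modes are active at any time.

Define amplitudes by
\[
a_\mu(k)=\frac{\Lambda_k\chi_\mu(k)}{\sqrt{1+\eta_\mu}},\qquad
\Lambda_k=\exp\Big(-\sum_{i\le k}\zeta_i\Big),\qquad
\zeta_k=\delta_k\tau_k\sum_\mu\frac{\eta_\mu\chi_\mu(k)^2}{1+\eta_\mu}.
\]
By \eqref{win} and $\sum n8^{-n}<\infty$, $\Lambda_k$ has a positive limit. By \eqref{R} and the product rule,
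\begin{equation}\label{amp}
\Delta^pa_\mu(k)=O(k^{-6p/7})\quad(0\le p\le5),\qquad \Delta a_\mu(k)=O(1/k)\quad(l\le7).
\end{equation}
For long windows, the second estimate holds for all $l$. Now set
\begin{gather*}
z_\mu(k)=\frac{\tau_ka_\mu(k)e^{\ii\omega_\mu k}}{\ii\omega_\mu},\\
a_\mu^\sharp(k)=\Delta a_\mu(k)+\delta_k\tau_{k-1}a_\mu(k-1),\qquad
\beta_\mu=\Delta a_\mu+\eta_\mu a_\mu^\sharp.
\end{gather*}
A tilde on a scalar sequence denotes the transformation \eqref{til}.

\begin{lemma}\label{L6}
Uniformly over the modes, $z=\tO(k^{-3/7})$, $\Delta z=O(1/k)$, $\widetilde z=ae^{\ii\omega k}+\tO(k^{-2/7})$, $|\Delta\widetilde z|\le C\omega$, and $\Delta^p\widetilde z=\tO(k^{-4p/7})$ for $p\le4$. Furthermore,
\begin{equation}\label{force}
\ii\kappa\widetilde z-\Delta\widetilde z=-e^{\ii\omega k}(\ii\eta\omega a+\beta)+R,\qquad R=\tO(k^{-8/7}),\quad\Delta R=\tO(k^{-12/7}),
\end{equation}
and the amplitudes satisfy the energy balance
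\begin{equation}\label{bal}
\textstyle\sum_\mu\beta_\mu(k)a_\mu(k)=O(k^{-12/7}).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{til},
\[
\widetilde z=\frac{e^{\ii\omega k}}{\ii\omega}\big[(1-e^{-\ii\omega})a+e^{-\ii\omega}a^\sharp\big].
\]
The first assertions follow from \eqref{amp}. Substitution in \eqref{force} shows that $e^{-\ii\omega k}R$ is a combination of $a,a^\sharp,\Delta a,\Delta a^\sharp$. The coefficients do not depend on $k$ and have sizes $O(\omega^2)$, $O(\omega)$, $O(\omega)$, $O(1/\omega)$. This gives the bounds on $R$ and $\Delta R$.

For large $k$, we have $\sum(1+\eta_\mu)a_\mu^2=\Lambda_k^2$ and $\delta_k\tau_k\sum\eta_\mu a_\mu^2=\zeta_k\Lambda_k^2$. The sum in \eqref{bal} is therefore $\frac12\Delta(\Lambda_k^2)+\zeta_k\Lambda_k^2+O(k^{-12/7})$. The first two terms add up to $O(k^{-2})$.
\end{proof}

We now define a second sequence $\bw_1^k$ by its coordinates along the other $244$ vectors of Lemma \ref{L4}. A complex coordinate stands for two real coordinates.

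There are $30$ \emph{slots}, indexed by $(n\bmod3,\,l)$. Each slot receives two single vectors on each side and two pairs with $d\in W_1$. Summing over the modes in the slot, we assign the coordinates
\[
\begin{array}{ll}
\sum z_\mu&\text{to its single vectors on each side},\\[2pt]
\sum\sqrt{\kappa_\mu}\,z_\mu&\text{to its two vectors }d,\\[2pt]
-\ii\sum\sqrt{\kappa_\mu}\,z_\mu&\text{to its two vectors }d'.
\end{array}
\]
Two pairs $(d_\sigma,d_\sigma')$ remain, and we take $d_\sigma\in W_\sigma$. For $\sigma=1,2$, give $d_\sigma$ the coordinate $b_k$ and $d_\sigma'$ the coordinate $u_k$, where
\begin{gather*}
\bar a_k=\sum_na_{n,9}(k),\qquad b_k=\tau_k\bar a_k,\qquad r_k=\sum_{i>k}\delta_ib_{i-1},\\
\widetilde u_k=\bar a_k-r_k,\qquad u_{-1}=\widetilde u_{-1},\qquad u_k=(1-\tau_k)u_{k-1}+\tau_k\widetilde u_k.
\end{gather*}
By \eqref{win}, $r_k\to0$. By \eqref{til},
\begin{equation}\label{ub}
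\Delta\widetilde u_k=\widetilde b_k,\qquad\Delta^p\widetilde u_k=O(k^{-6p/7})\quad(p\le5).
\end{equation}
Thus $\bw_1^k$ and $\tw_1^k$ are bounded, $\Delta\bw_1^k=O(1/k)$, and $\Delta^p\tw_1^k=\tO(k^{-4p/7})$ for $p\le4$. Also $\Delta^p\widetilde h_k=O(k^{-p})$. From \eqref{rho} we obtain, for $p=0,1$,
\begin{equation}\label{rem}
\Delta^p\rho_0^k=O(k^{-2-p}),\qquad\Delta^p\rho_1^k=\tO(k^{-(8+4p)/7}),\qquad\Delta^p\hat\rho_1^k=\tO(k^{-(12+4p)/7}).
\end{equation}

\subsection{Convex interpolation}
We need Perron's theorem on badly approximable vectors \cite{P}; see also \cite[Chapter II]{S}. If $1,\alpha_1,\dots,\alpha_r$ is a basis of a real number field, then
\[
\max_l\operatorname{dist}(q\alpha_l,\mathbb Z)\ge cq^{-1/r}\qquad\text{for all integers }q\ge1.
\]
It implies
\begin{equation}\label{dio}
\sum_{l=0}^7\big(1-\cos(2^{l/8}s)\big)\ge c\min\{s^2,s^{-2/7}\}\qquad(s>0).
\end{equation}
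For $s\le\pi$, the term $l=0$ suffices. Otherwise let $q\ge1$ be an integer nearest to $s/2\pi$, and put $D=\max_{0\le l\le7}\operatorname{dist}(2^{l/8}s/2\pi,\mathbb Z)$. Then $\operatorname{dist}(2^{l/8}q,\mathbb Z)\le3D$ for each $l$, so $D\ge cs^{-1/7}$.

\begin{lemma}\label{L7}
Let $\bw^k=\bw_0^k+\varepsilon\bw_1^k$. For all sufficiently small $\varepsilon>0$, its kernel on either side satisfies $\cB K\ge\frac12\cB K^0$.
\end{lemma}
\begin{proof}
Fix a side $\sigma$ and write $K=K^0+\varepsilon K^1+\varepsilon^2K^2$. Since $\cB$ is linear, it suffices to show that $K^1$ and $K^2$ are absorbed.

\emph{Step 1: the kernel $K^1$.} By Lemma \ref{L4}(2),
\[
K^1(j,k)=-(H\rho_0^j)^T\Pi_\sigma\bw_1^k-(e_\sigma^TH\rho_1^j)h_k.
\]
By Lemma \ref{L4}(3), we may replace $\rho_1^j$ by $\hat\rho_1^j$ for $j\ge1$. Then \eqref{rem} shows that $K^1$ is negligible, and that $\cD K^1(p,q)=\tO(\nu^{-23/7})$ for $p,q\in[\nu,2\nu]$. Use the first fact when $|j-k|>\nu$, and the second with \eqref{BD} otherwise. Comparison with \eqref{clock} shows that $K^1$ is absorbed.

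\emph{Step 2: decomposition of $K^2$.} We evaluate \eqref{xi} along the chosen vectors. In a slot, the $S$-terms of the pairs and the $H$-terms of the single vectors contribute, on either side,
\begin{equation}\label{slot}
\sum_{\mu,\mu'}\operatorname{Re}\Big[\big(\ii\sqrt{\kappa_\mu\kappa_{\mu'}}\,\widetilde z_\mu(j)-\Delta\widetilde z_\mu(j)\big)\overline{z_{\mu'}(k)}\Big].
\end{equation}
For either of the last two pairs $(d,d')$, \eqref{ub} gives
\begin{equation}\label{pair}
\begin{aligned}
d^T(\xi_1^j+H\rho_1^j)&=-\widetilde u_j-(d^THd')\widetilde b_j-(d^THd)\Delta\widetilde b_j,\\
d'^T(\xi_1^j+H\rho_1^j)&=-(d^THd')\Delta\widetilde b_j.
\end{aligned}
\end{equation}
The following contributions are negligible by \eqref{prod}:
\begin{itemize}
\item those of $\rho_1$, of $R$ in \eqref{force}, and of the second line of \eqref{pair}, with $(s_1,s_2)=(\frac87,0)$;
\item the $H$-terms of the pairs in the slots, with $(\frac67,\frac27)$;
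\item the $H$-terms in the first line of \eqref{pair}, with $(\frac67,\frac67)$.
\end{itemize}
Insert \eqref{force} in the terms $\mu=\mu'$ of \eqref{slot}, and add $-\widetilde u_jb_k$. Up to a negligible kernel, we obtain
\[
K^2=K_{\rm osc}+K_{\rm tan}+K_{\rm slow}+K_{\rm sep}+K_{\rm far}+r_jb_k.
\]
Here $K_{\rm far}$ collects the terms $\mu\ne\mu'$ of \eqref{slot}, and
\begin{align*}
K_{\rm osc}&=-\textstyle\sum_\mu\eta_\mu a_\mu(j)\tau_ka_\mu(k)\,[1-\cos(\omega_\mu(k-j))],\\
K_{\rm tan}&=-\textstyle\sum_\mu\beta_\mu(j)\tau_ka_\mu(k)\,\sin(\omega_\mu(k-j))/\omega_\mu,\\
K_{\rm slow}&=\textstyle\sum_n\sum_{l\le7}8^{-n}a_{n,l}(j)\tau_ka_{n,l}(k),\\
K_{\rm sep}&=-\textstyle\sum_{n\ne n'}a_{n,9}(j)\tau_ka_{n',9}(k).
\end{align*}

\emph{Step 3: $K_{\rm tan}$ is negligible.} It equals $-\sum_\mu\operatorname{Re}[\beta_\mu(j)e^{\ii\omega_\mu j}\overline{z_\mu(k)}]$. Hence it is $\tO(\nu^{-9/7})$. For $k/2\le j\le2k$, its mixed difference is $\tO(k^{-10/7})\cdot O(k^{-1})$. Finally, by \eqref{amp} and \eqref{bal},
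\[
\Delta\Theta_k=-\sum_\mu\frac{\sin\omega_\mu}{2\omega_\mu}\big[\beta_\mu(k-1)\tau_ka_\mu(k)+\beta_\mu(k)\tau_{k-1}a_\mu(k-1)\big]=O(k^{-19/7}).
\]

\emph{Step 4: $K_{\rm slow}$, $K_{\rm sep}$ and $K_{\rm far}$ are absorbed.} The $n$th term of $\cD K_{\rm slow}(p,q)$ is $O(8^{-n}p^{-1}q^{-2})$. It vanishes unless $p,q\in[N_n,2N_{n+1}+1]$. In that range $p/q\le C4^n$ and $\log p,\log q\le Cn^2$. Thus $|\cD K_{\rm slow}|\le C\cD K^0$.

The kernels $K_{\rm sep}$ and $K_{\rm far}$ vanish for $|j-k|\le\nu$. For each of them, therefore, $\cB K=-K$. In particular $\cB K_{\rm sep}\ge0$.

A term of $K_{\rm far}$ has $\mu=(n,l)$ and $\mu'=(n',l)$ with $|n-n'|\ge3$. Its size is at most $C(\sqrt{\omega_\mu\omega_{\mu'}}+\omega_\mu)/(k\omega_{\mu'})$. If $n>n'$, then $\nu=k+1$, and this is at most
\[
C\nu^{-1}(N_{n'}/N_{n'+3})^{2/7}\le C\nu^{-1}2^{-12n'/7}.
\]
If $n<n'$, then $\nu\le3N_{n+1}$ and $k\ge N_{n'}$, and it is at most
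\[
CN_n^{-4/7}N_{n+3}^{-3/7}\le C\nu^{-1}2^{-4n/7}.
\]
In both cases $\log\nu\le C\min\{n,n'\}^2$, so \eqref{clock} absorbs $K_{\rm far}$.

\emph{Step 5: the kernel $r_jb_k$.} For short windows, $r_j=O(j^{-1/7})$, $\Delta r_j=O(1/j)$, $b_k=O(1/k)$ and $\Delta b_k=O(k^{-13/7})$. The window $I_n$ contributes $O(N_n^{-8/7})$ to $\sum|\Delta\Theta_k|$. So the kernel is negligible.

For long windows, split $b=\sum b^{(n)}$ and $r=\sum r^{(n)}$ according to the windows. Then $0\le r^{(n)}_j\le C\bar\delta_n$, and $r_j^{(n)}$ is constant for $j\le N_n$ and zero for $j>2N_n$. The mixed difference of $r_j^{(n)}b_k^{(n)}$ is $O(\bar\delta_nN_n^{-3})$ and is supported in $[N_n,2N_n+1]^2$. Since $\lambda_{n^2}^2\ge\bar\delta_n$, the sum of these terms is absorbed by Lemma \ref{L5}.

The terms $r_j^{(n)}b_k^{(n')}$ with $n\ne n'$ add up to a negligible kernel. Indeed, let $k\in I_{n'}$. The sum of $r_j^{(n)}$ over $n>n'$ is $O(1/k)$ and is constant for $j\le5N_{n'}$. The sum over $n<n'$ is bounded and vanishes unless $j\le2k^{1/4}$. So this kernel is $O(\nu^{-2})$, it has $\Delta\Theta_k=O(k^{-3})$, and its mixed difference vanishes for $k/2\le j\le2k$.

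\emph{Step 6: $K_{\rm osc}$ plus a negligible kernel is absorbed.} Let $K'$ be such a sum. The kernel $K_{\rm osc}$ vanishes on the diagonal and has
\[
\Delta\Theta_k=\tfrac12(\tau_{k-1}-\tau_k)\textstyle\sum_\mu\eta_\mu(1-\cos\omega_\mu)a_\mu(k)a_\mu(k-1)=\tO(k^{-22/7}).
\]
Therefore
\begin{equation}\label{osc}
\cB K'(j,k)=-K_{\rm osc}(j,k)+\tO(\nu^{-8/7}),\qquad-K_{\rm osc}\ge0.
\end{equation}
By \eqref{clock}, this gives $\cB K'\ge-C\cB K^0$ when $\nu$ is bounded, and also when $|j-k|\ge\nu^{20/21}$.

Now let $\nu$ be large and $|j-k|\le\nu^{20/21}$. Some $n$ has $\chi_n(\nu)\ge1/\sqrt2$. Since $\Delta\chi_n(k)=O(1/k)$, the eight amplitudes $a_{n,0},\dots,a_{n,7}$ are at least $c$ between $j$ and $k$.

If $|j-k|\ge\nu^{11/21}$, then $s=N_n^{-4/7}|j-k|$ lies between $\nu^{-1/21-o(1)}$ and $\nu^{3/7}$. By \eqref{dio},
\[
-K_{\rm osc}(j,k)\ge c\,8^{-n}\nu^{-1-6/49}=\nu^{-1-6/49-o(1)}.
\]
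As $6/49<1/7$, \eqref{osc} gives $\cB K'(j,k)>0$.

If $|j-k|\le\nu^{11/21}$, then for $p,q$ between $j$ and $k$, \eqref{amp} and \eqref{neg} give
\[
\cD K'(p,q)=\textstyle\sum_\mu\eta_\mu\omega_\mu^2a_\mu(p)\tau_qa_\mu(q)\cos(\omega_\mu(p-q))+\tO(\nu^{-17/7}).
\]
For all active modes the cosine is at least $\frac12$. The sum is therefore at least $\nu^{-15/7-o(1)}$, so $\cD K'(p,q)>0$. By \eqref{BD}, $\cB K'(j,k)\ge0$. This completes the proof.
\end{proof}

\subsection{The KKT measure, the rates and the iterates}
By Lemmas \ref{L3}, \ref{L5} and \ref{L7}, for small $\varepsilon$ the framework generates $\bw^k=\bw_0^k+\varepsilon\bw_1^k$ on a fixed problem.

\begin{theorem}[failure for every damping]\label{T4}
In the setting of this section, there are Lipschitz, coercive, convex functions $f,g$ and starting points $v^0,\bw^{-1}$ such that $\bw^k$ converges to a solution and
\begin{itemize}
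\item[\rm(1)] $\liminf_{k\to\infty}\cR(\bw^k)>0$;
\item[\rm(2)] $\liminf_{k\to\infty}k^2\|\bw^k-\bw^{k-1}\|^2>0$;
\item[\rm(3)] $\limsup_{k\to\infty}k\,\Gamma(\bw^k,w^*)>0$ for some solution $w^*$.
\end{itemize}
\end{theorem}
\begin{proof}
Use short windows. Since $\sum\tau_k\bar a_k<\infty$, \eqref{avg} gives $u_k\to0$. All other coordinates also tend to zero. So $\bw^k\to0$, and $0$ is a solution by Lemma \ref{L2}.

\noindent Proof of (1) and (2). Each slot has at most one active mode at a time, and $\sum_\mu a_\mu(k)^2\ge c$ for large $k$. By Lemma \ref{L6} and linear independence, $\|\tw^k\|\ge c$ for large $k$. Now $\Delta\bw^k=\tau_k(\tw^k-\bw^{k-1})$ gives (2). By Lemma \ref{L3} and \eqref{xi},
\[
\cR(\bw^k)=\|S(\bw^k-\tw^k)\|+o(1).
\]
Since $S$ is injective on $W_1+W_2$, this gives (1).

\noindent Proof of (3). Consider the mean of $\tw^j$ over $j\in I_n$. By \eqref{til},
\[
\textstyle\sum_{j\in I_n}\widetilde z_\mu(j)=\tO(N_n^{4/7})=o(\ell_n).
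\]
Also $\widetilde h_j$, $\widetilde b_j$ and $r_j$ tend to zero, while the mean of $\bar a_j$ tends to some $\bar u>0$. Hence the mean of $\tw^j$ tends to
\[
w^*=\varepsilon\bar u(d_1'+d_2').
\]
Average the subgradient inequalities at $\bw^j$ over $I_n$, and use $\xi^j=-S\tw^j+o(1)$. In the limit,
\begin{equation}\label{sub}
\theta(w)\ge\theta(0)-w^TSw^*\qquad\text{for all }w.
\end{equation}

Write $w^*=(x^*,y^*)$. For the affine functions in \eqref{f}, Lemma \ref{L7} and \eqref{clock} give
\[
f(0)-l_j(0)=\lim_{k\to\infty}\cB K_1(j,k)\ge\frac c{(j+1)\log^4(j+2)}.
\]
On the other hand, \eqref{pair} and \eqref{rem} give $|l_j(x^*)-l_j(0)|\le C\varepsilon(j+1)^{-9/8}$. Both constants are independent of $\varepsilon$, and the last term of \eqref{f} vanishes at $x^*$. For small $\varepsilon$ we get $f(x^*)\le f(0)$, and likewise $g(y^*)\le g(0)$.

Together with \eqref{sub}, this shows that $\theta(w^*)=\theta(0)$ and $-Sw^*\in\partial\theta(w^*)$. So $w^*$ is a solution. Since $0$ is a solution, it minimizes $\theta$, and
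\[
\Gamma(\bw^k,w^*)\ge(\bw^k)^TSw^*=2\varepsilon^2\bar u\,\tau_k\bar a_k.
\]
On the middle third of each window $\bar a_k\ge c$, which proves (3).
\end{proof}

\begin{theorem}[positive damping is necessary]\label{T5}
In the setting of this section, suppose that $\delta=0$. Then there are Lipschitz, coercive, convex functions $f,g$ and starting points for which neither $\breve x^k$ nor $\breve y^k$ converges. Consequently, in this setting, the iterates converge for all $f,g$ and all starting points if and only if
\[
\lim_{k\to\infty}k\tau_k>1.
\]
\end{theorem}
\begin{proof}
Use long windows. Between the windows $\widetilde u_k=-r_k\to0$, and the sum of $\tau_k$ between consecutive windows tends to infinity. Hence $u_{N_n}\to0$ along $\cN$.

On $I_n$ we have $\widetilde u_k\ge-o(1)$. On its middle third, $\widetilde u_k\ge c$ and $\sum\tau_k\ge c$ for large $n$. Thus $\limsup u_k>0$, and $u_k$ does not converge. But $\varepsilon u_k$ is a coordinate of $\breve x^k$ along $d_2'$, and of $\breve y^k$ along $d_1'$. The last assertion follows from Theorem \ref{T1}.
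\end{proof}

\begin{remark}\rm
The functions $f,g$ depend on the matrices and the weights, but not on an iteration budget. We have not tried to minimize the rank $1000$. Theorem \ref{T4}(1) concerns $\operatorname{dist}(0,T(\bw^k))$. Continuous optimality measures, such as the proximal residual, do tend to zero by Lemma \ref{L2}. For the same reason, (1) cannot occur when $f$ and $g$ are differentiable everywhere.
\end{remark}

\section{Applications}\label{S5}
We apply the results to the three algorithms of \cite{ZXL}, with parameters in the ranges for which \eqref{CC} is established there. In all three, $F$ is constant on $\ker L$, so every conclusion of Theorem \ref{T3} is available.

\subsection{The faster ADMM-type algorithms for \eqref{P1}}
The two-block algorithm updates the multiplier twice, with factors $r,s$ and penalty $\beta$. It has $L=I$, and the last block columns of $M$ and $Q$ are $(0;0;(r+s)I)$ and $(0;-rA_2^T;\beta^{-1}I)$. The multi-block Gauss--Seidel algorithm has $L=\operatorname{Diag}(\sqrt\beta A_1,\dots,\sqrt\beta A_m,\beta^{-1/2}I)$, and all blocks of $Q$ and $M$ are multiples of $I$.

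\begin{corollary}\label{C1}
With the original weights $\delta_k\equiv0$, the two-block algorithm satisfies $\breve x^k\to x^*$ for a primal solution $x^*$. The multi-block algorithm satisfies $A_i\breve x_i^k\to A_ix_i^*$ for every $i$.
\end{corollary}
\begin{proof}
In both cases, $HM=Q$ shows that the $(x_i,\lambda)$ block of $L^THL$ is a multiple of $A_i^T$. Apply Theorem \ref{T2} and Lemma \ref{L2}.
\end{proof}

\subsection{The faster Chambolle--Pock-type algorithm for \eqref{P2}}
This algorithm has $L=I$ and
\[
Q=\begin{pmatrix}rI&A^T\\\alpha A&sI\end{pmatrix},\quad
M=\begin{pmatrix}I&0\\-\frac{1-\alpha}sA&I\end{pmatrix},\quad
H=\begin{pmatrix}rI+\frac{1-\alpha}sA^TA&A^T\\A&sI\end{pmatrix},
\]
where $\alpha\in[0,1]$, $r,s>0$ and $rs>(1-\alpha+\alpha^2)\|A\|^2$. Here the counterexamples can use the natural initialization.

\begin{corollary}\label{C2}
For every such $r,s,\alpha$, Theorems \ref{T4} and \ref{T5} hold with $v^0=\bw^{-1}$.
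\end{corollary}
\begin{proof}
Our choice of $v^0$ was needed only for \eqref{dP}. Since $(I-M)^2=0$, the choice $v^0=\bw^{-1}$ gives $v^1-v^0=M\Delta\tw^0$ and
\[
v^{k+1}-v^k=M\Delta\tw^k+(I-M)\Delta\tw^{k-1}\qquad(k\ge1).
\]
Put $\pi_\sigma=e_\sigma^TQe_\sigma$. We have $\pi_\sigma\in(\frac12,1]$, because $\|e_\sigma\|_H=1$ and $rs>(1-\alpha)\|A\|^2$. Using $e_1^TSe_2=0$, we find
\[
P_0=-\pi_\sigma\Delta\widetilde h_0,\qquad P_j=-\pi_\sigma\Delta\widetilde h_j-(1-\pi_\sigma)\Delta\widetilde h_{j-1}\quad(j\ge1).
\]
Convexity of $\widetilde h$ gives \eqref{dP} for $p\ge2$. Also
\[
P_0-P_1=(2\pi_\sigma-1)|\Delta\widetilde h_0|-\pi_\sigma|\Delta\widetilde h_1|,
\]
which is positive after we increase $h_{-1}=\widetilde h_{-1}$ sufficiently. This keeps $\widetilde h$ decreasing and convex, and changes only constants in the other estimates.
\end{proof}

\section{Conclusions}
On nonsmooth min-max problems, the faster prediction-correction framework gains its non-ergodic rate at the expense of the KKT guarantee of the unaccelerated framework. Positive limiting damping is exactly what convergence of the iterates requires. It does not restore the KKT measure or give little-$o$ rates, whereas damping combined with friction does both.

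Our lower bounds concern \eqref{P2} with nonsingular $L$. They do not decide convergence of the multipliers for \eqref{P1} when $\delta=0$. It would also be useful to know the smallest dimension in which the failures occur, and whether they occur for semialgebraic data.

\begin{thebibliography}{99}
\bibitem{AP} H. Attouch and J. Peypouquet, \emph{The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$}, SIAM J. Optim., 26 (2016), pp.~1824--1834.
\bibitem{BP} J. Bolte and E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, Math. Program., 195 (2022), pp.~553--603.
\bibitem{BFN} R. I. Bo\c t, J. Fadili, and D.-K. Nguyen, \emph{The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, arXiv:2510.22715, 2025.
\bibitem{CD} A. Chambolle and C. Dossal, \emph{On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''}, J. Optim. Theory Appl., 166 (2015), pp.~968--982.
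\bibitem{CSR} L. Condat, A. Sadiev, and P. Richt\'arik, \emph{A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization}, arXiv:2604.09245, 2026.
\bibitem{HY12} B. He and X. Yuan, \emph{On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method}, SIAM J. Numer. Anal., 50 (2012), pp.~700--709.
\bibitem{HY15} B. He and X. Yuan, \emph{On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers}, Numer. Math., 130 (2015), pp.~567--577.
\bibitem{HY22} B. He and X. Yuan, \emph{On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization}, arXiv:2204.11522, 2022.
\bibitem{He} X. He, \emph{Augmented Lagrangian methods with Nesterov acceleration for convex optimization with nonlinear inequality constraints}, arXiv:2611.20134, 2026.
\bibitem{HF} X. He and Y.-P. Fang, \emph{Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms}, arXiv:2606.18724, 2026.
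\bibitem{HHXF} X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, \emph{Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization}, arXiv:2605.19467, 2026.
\bibitem{JR} U. Jang and E. K. Ryu, \emph{Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, arXiv:2510.23513, 2025.
\bibitem{LL} H. Li and Z. Lin, \emph{Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis}, J. Sci. Comput., 79 (2019), pp.~671--699.
\bibitem{P} O. Perron, \emph{\"Uber diophantische Approximationen}, Math. Ann., 83 (1921), pp.~77--84.
\bibitem{Ro} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{R} E. K. Ryu, \emph{Nesterov flow may travel infinitely long to converge to a minimizer}, arXiv:2604.06651, 2026.
\bibitem{ST} S. Sabach and M. Teboulle, \emph{Faster Lagrangian-based methods in convex optimization}, SIAM J. Optim., 32 (2022), pp.~204--227.
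\bibitem{S} W. M. Schmidt, \emph{Diophantine Approximation}, Lecture Notes in Math. 785, Springer, 1980.
\bibitem{SBC} W. Su, S. Boyd, and E. J. Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res., 17 (2016), pp.~1--43.
\bibitem{SYZZ} D. Sun, Y. Yuan, G. Zhang, and X. Zhao, \emph{Accelerating preconditioned ADMM via degenerate proximal point mappings}, SIAM J. Optim., 35 (2025), pp.~1165--1193.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017), pp.~307--345.
\bibitem{TZ} Q. Tran-Dinh and Y. Zhu, \emph{Non-stationary first-order primal-dual algorithms with faster convergence rates}, SIAM J. Optim., 30 (2020), pp.~2866--2896.
\bibitem{V} T. Valkonen, \emph{Inertial, corrected, primal-dual proximal splitting}, SIAM J. Optim., 30 (2020), pp.~1391--1420.
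\bibitem{ZXL} T. Zhang, Y. Xia, and S. Li, \emph{Solving separable convex optimization problems: Faster prediction-correction framework}, arXiv:2304.02465, 2023.
\end{thebibliography}

\end{document}
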